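\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\proofstart}{\noindent{\em Proof.} }
\newcommand{\proofend}{\hfill$\square$\par\medskip}
\begin{document}

\title{Additive energy and the limits of the random projection model
in phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The difference map for phase retrieval has been optimized by treating the
relative orientation of its two linearized constraints as random. We determine
the supports for which this model is correct. The object takes independent,
identically distributed values with mean zero and all moments finite (real, or
complex with vanishing mean square) on a prescribed support that fills at most
half of a grid of fixed dimension. For large supports, the empirical
distribution of principal angles approaches the random matrix law if and only if
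the normalized additive energy of the support exceeds the support fraction by a
vanishing amount. The limiting average trace of four projections is given by an
explicit series and is never below its random matrix value. As a result, for
step sizes $|\beta|\le1$, no support and no choice of the $\gamma$ parameters
improves asymptotically on Elser's optimum of his Frobenius criterion. For a
box the excess trace is of first order in the support fraction, not of second
order as previously estimated. Examples show that additive energy does not
control the extreme angles, and that the zero mean cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}
A diffraction experiment records the Fourier moduli of an object and loses the
phases. If the object is known to vanish outside a support $S$, the phases can be
sought by combining the projection $\Pi_{\rm S}$ onto objects with that support
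and the projection $\Pi_{\rm F}$ onto objects with the measured moduli. The
{\em difference map} \cite{elser1} is the combination
\begin{equation}
D=1+\beta(\Pi_{\rm S}\circ f_{\rm F}-\Pi_{\rm F}\circ f_{\rm S})\;,\qquad
f_i=(1+\gamma_i)\Pi_i-\gamma_i\;,
\end{equation}
where $\beta\ne0$. Elser \cite{elser2} chose $\gamma_{\rm S}$ and
$\gamma_{\rm F}$ to minimize a Frobenius norm of the linearization of $D$ at the
solution. That norm involves one trace that is hard to evaluate, the normalized
trace $t_{\rm SFSF}$ of $(\pi_{\rm S}\pi_{\rm F})^2$, where the $\pi_i$ are the
linearized projections. If their relative orientation is uniformly random and $S$
fills a fraction $\sigma$ of the grid, then in high dimension
\begin{equation}\label{rmt}
\langle t_{\rm SFSF}\rangle=\frac{\sigma}{4}+\frac{\sigma^2}{4}\;.
\end{equation}
Elser gave a non-rigorous argument for (\ref{rmt}) when the object consists of
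randomly placed equal atoms. For independent values on a fixed support he
expected corrections depending on the support shape and the distribution of
values, and estimated their size as $\Or(\sigma^2)$.

We settle the fixed support case for centered values, specified in Section 2.
Let $M=|S|$, and let $E_2(S)$ be the number of solutions of $a+b=c+d$ in $S$. The
deciding quantity is the {\em excess energy}
\begin{equation}\label{excess}
\EE(S)=E_2(S)/M^3-\sigma\;\ge 0\;.
\end{equation}
As $M\to\infty$, the correction to (\ref{rmt}) is $\sigma(\kappa(S)+o(1))/4$,
where $\kappa(S)$ is explicit, independent of the distribution of values, and
between $\EE(S)/2$ and $\EE(S)$. Thus (\ref{rmt}) is an asymptotic lower bound for
every support. Our main result is that this one trace decides the whole question:
the distribution of principal angles approaches the random matrix law exactly when
$\EE(S)\to0$. No rate is required, and $S$ need not be random.

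The law for randomly oriented subspaces is due to Wachter \cite{wachter}. It has
been extended to Fourier and other structured matrices combined with
{\em independent} random diagonal factors \cite{tulino,farrell,anderson,kunisky}.
For random subsets of frames, Haikin, Zamir and Gavish \cite{haikin} proved that
it minimizes the low moments. In phase retrieval the diagonal factor is formed
from the phases of the object, whose correlations are dictated by the support.
The closest work we know is that of Dudeja and Bakhshizadeh \cite{dudeja1}, who
treat this dependence for randomly subsampled Hadamard matrices and Gaussian
signals. Related universality theorems for deterministic matrices conjugated by
random signs assume entries of size $N^{-1/2+\epsilon}$ \cite{dudeja2}. These
results give sufficient conditions, whereas ours is necessary and sufficient.
That the geometry of a compactly supported object can be far from generic was
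shown by Barnett \etal \cite{barnett}. Our proofs use graph expansions of traces,
as in \cite{bryc,male}, and the Fourier estimate that underlies the theory of
quasirandom sets \cite{chung,taovu}.

Section 2 defines the ensemble and the principal angles. Section 3 evaluates the
trace of four projections. Section 4 treats the full distribution of angles and
gives two examples that delimit the result. Section 5 derives the optimal
parameters and the lower bounds on convergence. The expansion of higher traces is
proved in the Appendix.

\section{Projections}
\subsection{Supports and objects}
The grid is $G=\mathbb{Z}_{N_1}\times\cdots\times\mathbb{Z}_{N_d}$, with $d$ fixed
and $N=|G|$. Its characters are written $\rme^{\rmi q\cdot r}$, and
$\hat\psi(q)=N^{-1}\sum_r\psi(r)\rme^{\rmi q\cdot r}$. Throughout,
$\sigma=M/N\le\frac12$, and limits refer to arbitrary sequences of grids and
supports with $M\to\infty$. Put
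\[
\mu_q=\frac1M\sum_{s\in S}\rme^{\rmi q\cdot s}\;,\qquad
\alpha(S)=\sigma\max_{q\ne0}|\mu_q|\;.
\]
If $E_n(S)$ counts the solutions of $a_1+\cdots+a_n=b_1+\cdots+b_n$ in $S$,
orthogonality of characters gives
\begin{equation}\label{parseval}
\sigma\sum_q|\mu_q|^{2n}=E_n(S)/M^{2n-1}\;,\qquad \sigma\sum_q|\mu_q|^2=1\;.
\end{equation}
Hence $\EE(S)=\sigma\sum_{q\ne0}|\mu_q|^4$ and
\begin{equation}\label{bias}
\alpha^4/\sigma^3\le\EE\le\alpha^2/\sigma^2\;.
\end{equation}
Since $q\mapsto2q$ is at most $2^d$-to-one, we also have, for every $k$,
\begin{equation}\label{double}
N^{-1}\sum_q|\mu_{2q+k}|^2\le2^d/M\;.
\end{equation}

In a {\em centered ensemble} the values $\rho_s$, $s\in S$, are independent
samples of a fixed law with $\langle\rho\rangle=0$, $\langle|\rho|^2\rangle=1$ and
all moments finite. Either the object and its perturbations are real, or they are
complex and $\langle\rho^2\rangle=0$. The {\em Gaussian ensemble} is the one with
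standard complex Gaussian values. Write
\[
z_q=M^{-1/2}\sum_{s\in S}\rho_s\rme^{\rmi q\cdot s}=|z_q|\rme^{\rmi\phi_q}\;,
\]
with $\phi_q=0$ if $z_q=0$. Then $\langle z_q\bar z_{q'}\rangle=\mu_{q-q'}$, while
$\langle z_qz_{q'}\rangle$ is $0$ for complex objects and $\mu_{q+q'}$ for real ones.

\subsection{Linearized projections}
Let $P$ denote multiplication by the indicator $1_S$, and $C$ complex conjugation.
The linearized projections of \cite{elser2} are $\pi_{\rm S}=P$ and
$\pi_{\rm F}=(1-R)/2$, where $R=KC$ and
\begin{equation}\label{K}
K(x,y)=\frac1N\sum_q\rme^{2\rmi\phi_q}\,\rme^{-\rmi q\cdot(x+y)}\;.
\end{equation}
The matrix $K$ is symmetric and unitary, so $R^2=1$. Let $H$ be its $S\times S$
block. The squared cosines of the principal angles between the two tangent spaces
are $c=(1-h)/2$, where $h$ runs over the eigenvalues of the real-linear map $HC$.
For real objects these are the eigenvalues of the real matrix $H$. For complex
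objects they are the singular values of $H$ taken with both signs, since
multiplying an eigenvector by $\rmi$ reverses the sign of its eigenvalue.

Let $\nu$ be the empirical distribution of the $h$, and $m_n$ its $n$th moment.
Let $\tau$ be the trace of a real-linear operator divided by the real dimension of
the space. Then $\sigma m_n=\tau((PR)^n)$ for $n\ge1$, and the traces in
\cite{elser2} are $t_{\rm S}=\sigma$, $t_{\rm F}=\tau(\pi_{\rm F})$,
\begin{equation}\label{traces}
t_{\rm SF}=\frac\sigma2(1-m_1)\;,\qquad
t_{\rm SFSF}=\frac\sigma4(1-2m_1+m_2)\;.
\end{equation}
For complex objects $m_1=0$ and $t_{\rm F}=\frac12$. For real objects, (\ref{K}) and
(\ref{double}) give $|m_1|\le(2^d/M)^{1/2}$ and $|t_{\rm F}-\frac12|\le2^d/N$.

For a uniformly random relative orientation, the limit of $\nu$ is \cite{wachter}
\begin{equation}\label{law}
\nu_\sigma(\rmd h)=\frac{\sqrt{4\sigma(1-\sigma)-h^2}}{2\pi\sigma(1-h^2)}\,\rmd h\;,
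\qquad h^2\le4\sigma(1-\sigma)\;.
\end{equation}
Its second moment is $\sigma$, in agreement with (\ref{rmt}).

\section{Average traces of projection products}
Define
\begin{equation}\label{kappa}
B(x)=\sum_{j\ge0}\frac{x^j}{(j+1)(j+2)}\;,\qquad
\kappa(S)=\sigma\sum_{q\ne0}|\mu_q|^4B(|\mu_q|^2)\;.
\end{equation}
Since $B$ increases from $\frac12$ to $1$ on $[0,1]$, we have
$\EE/2\le\kappa\le\EE\le1-\sigma$.

\begin{theorem}\label{T1}
In every centered ensemble, as $M\to\infty$,
\[
\langle m_2\rangle=\sigma+\kappa(S)+o(1)\;,\qquad
\langle t_{\rm SFSF}\rangle=\frac\sigma4\,\bigl(1+\sigma+\kappa(S)+o(1)\bigr)\;.
\]
In the Gaussian ensemble these hold for every $G$ and $S$ with no error term.
\end{theorem}

\proofstart
Summing $|K(s,s')|^2$ over $S\times S$ gives
\begin{equation}\label{m2}
m_2=\sigma\sum_k\bar\mu_k^{\,2}\;\frac1N\sum_q\rme^{2\rmi(\phi_{q+k}-\phi_q)}\;.
\end{equation}
We need the classical phase correlation (see \cite{middleton}) of jointly circular
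standard Gaussians $z,z'$ with $\langle z\bar z'\rangle=\mu$:
\begin{equation}\label{phase}
\bigl\langle(z/\bar z)(\bar z'/z')\bigr\rangle=\mu^2B(|\mu|^2)\;.
\end{equation}
To derive it, let $u_j(z)=z^2L_j^{(2)}(|z|^2)/\sqrt{(j+1)(j+2)}$, with $L_j^{(2)}$ the
Laguerre polynomial. Up to sign this is the normalized Wick power of
$z^{j+2}\bar z^j$, so
$\langle u_j(z)\overline{u_l(z')}\rangle=\delta_{jl}\,\mu^2|\mu|^{2j}$. The generating
function $\sum_jr^jL_j^{(2)}(t)=(1-r)^{-3}\rme^{-tr/(1-r)}$ shows that
$\int_0^\infty tL_j^{(2)}(t)\rme^{-t}\rmd t=1$. The coefficient of $u_j$ in $z/\bar z$ is
therefore $[(j+1)(j+2)]^{-1/2}$. The squares of these coefficients sum to $1$, so the
expansion is complete and (\ref{phase}) follows. Inserting (\ref{phase}) in
(\ref{m2}) proves the Gaussian case; the term $k=0$ contributes $\sigma$.

In another centered ensemble, consider any sequence of pairs $(q,k)$ along which the
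averages $\langle z_q^2\rangle$, $\langle z_qz_{q+k}\rangle$ and
$\langle z_{q+k}^2\rangle$ tend to zero. On a subsequence $\mu_k$ converges, and the
central limit theorem shows that $(z_{q+k},z_q)$ converges in law to a circular
Gaussian pair. The function averaged in (\ref{phase}) is bounded, and almost surely
continuous under this limit. So (\ref{phase}) holds with error $o(1)$. The three
averages vanish for complex objects. For real objects (\ref{double}) makes them small
for all but $o(N)$ values of $q$, uniformly in $k$. The errors enter (\ref{m2}) with
total weight $\sigma\sum_k|\mu_k|^2=1$. Finally, (\ref{traces}) gives $t_{\rm SFSF}$.
\proofend

By (\ref{parseval}) the result is a series of additive energies:
\begin{equation}\label{series}
\sigma+\kappa(S)=\sum_{n\ge2}\frac{1}{n(n-1)}\,\frac{E_n(S)}{M^{2n-1}}\;.
\end{equation}
An interval of $L$ integers has $E_2=(2L^3+L)/3$, and reduction modulo $N_i$ can only
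add solutions. Every $d$-dimensional box therefore has
\begin{equation}
\langle t_{\rm SFSF}\rangle\ge\frac\sigma4
\left(1+\frac12\left(\frac23\right)^d-o(1)\right)\;.
\end{equation}
The estimate $\sigma/4+\Or(\sigma^2)$ thus fails for boxes. If the sides satisfy
$L_i\to\infty$ and $L_i/N_i\to0$, each $E_n$ is eventually the energy of the box in
$\mathbb{Z}^d$. Dominated convergence in (\ref{series}) then gives
\begin{equation}\label{kappad}
\kappa(S)\to\kappa_d=\sum_{n\ge2}\frac{1}{n(n-1)}
\left[\int_{-\infty}^\infty\left(\frac{\sin\pi x}{\pi x}\right)^{2n}\rmd x\right]^d\;.
\end{equation}
Numerically, $\kappa_2\approx0.32$ and $\kappa_3\approx0.19$. For boxes with all sides
tending to infinity, Theorem \ref{T1} also allows a nonzero mean. Adding a constant to
the values shifts $z_q$ by a multiple of $\sqrt M\mu_q$. This is at most
$\prod_i(\sqrt{L_i}\,|\sin(q_i/2)|)^{-1}$ in modulus, which tends to zero for all but
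$o(N)$ values of $q$, and the proof is unaffected.

\section{The distribution of principal angles}
Let $W$ denote the Wasserstein-1 distance between probability measures on $[-1,1]$.

\begin{theorem}\label{T2}
Let $M\to\infty$ with $\sigma\le\frac12$.

{\rm (a)} In every centered ensemble, $W(\nu,\nu_\sigma)\to0$ in probability if and
only if $\EE(S)\to0$.

{\rm (b)} Let $S$ and $S'$ be supports in the same grid, with densities bounded away
from zero and $\max_q|\hat1_S(q)-\hat1_{S'}(q)|\to0$. Then their distributions of
angles, in any two centered ensembles, satisfy $W(\nu,\nu')\to0$ in probability.
\end{theorem}

When $\sigma$ is bounded away from zero, (\ref{bias}) shows that the condition in (a)
is $\alpha(S)\to0$. When $\sigma\to0$, part (a) says that the angles concentrate at
$45^\circ$ exactly when $E_2(S)=o(M^3)$. Part (b) covers dense supports that fail the
criterion: their law is determined by the large Fourier coefficients of the support,
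whatever the distribution of values.

\subsection{Traces and flows}
A {\em flow} on a directed multigraph assigns $x_e\in G$ to each edge $e$ so that
inflow equals outflow at each vertex. Call a directed multigraph {\em admissible} if it
consists of a cycle through all its vertices, with edges oriented in any way, and
further edges called {\em chords} (loops are allowed), such that
\begin{itemize}
\item[(G1)] in-degree equals out-degree at every vertex;
\item[(G2)] every vertex is joined by a chord to some other vertex.
\end{itemize}
By (G1), equally many edges cross any cut in each direction.

For deterministic functions $\psi_1,\ldots,\psi_n\colon G\to[-1,1]$, viewed as diagonal
matrices, put
\begin{equation}\label{Z}
Z=N^{-1}\Tr(\psi_1K\psi_2\bar K\psi_3K\cdots)\;,
\end{equation}
with $n$ factors alternating between $K$ and $\bar K$. We consider odd $n$ only for real
objects, where $K=\bar K$. If $\Gamma$ is admissible, with cycle edges $1,\ldots,n$ and
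$w(\Gamma)$ chords, let $T_\Gamma$ be the average over all flows of
\begin{equation}\label{T}
\prod_{i=1}^n\psi_i(x_i)\prod_{{\rm chords}\ e}1_S(x_e)\;.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{L1}
In a centered ensemble with $\sigma$ bounded away from zero, $Z-\langle Z\rangle\to0$ in
probability. For odd $n$, $\langle Z\rangle\to0$. For even $n$ and $\delta>0$ there are
finitely many admissible graphs $\Gamma$ and coefficients $c_\Gamma$, depending only on
$n$ and $\delta$, such that
\[
\limsup\Bigl|\langle Z\rangle-\sum_\Gamma c_\Gamma\,\sigma^{-w(\Gamma)}T_\Gamma\Bigr|
\le\delta\;.
\]
\end{lemma}

Averages over flows are estimated by a standard argument, which we include.

\begin{lemma}\label{L2}
Let $e$ be an edge of a connected multigraph that lies in no cut of one or two edges. If
all the functions $\psi_{e'}$ have modulus at most $1$, the average over flows of
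$\prod_{e'}\psi_{e'}(x_{e'})$ has modulus at most $\max_q|\hat\psi_e(q)|$.
\end{lemma}

\proofstart
By Menger's theorem there are two cycles through $e$, ignoring orientations, that share
no other edge. (If $e$ is a loop, take it twice.) Add independent uniform circulations
$a,b\in G$ around these cycles to a uniform flow $x$; the result is again uniform. For
fixed $x$ the product has the form $\psi_e(x_e+a+b)F_1(a)F_2(b)$ with $|F_i|\le1$. Its
average over $a$ and $b$ has modulus at most
$\sum_q|\hat\psi_e(q)\hat F_1(-q)\hat F_2(-q)|$. The Cauchy--Schwarz inequality and
Parseval's identity finish the proof.
\proofend

\subsection{Proof of Theorem \ref{T2}}
(a) If $W(\nu,\nu_\sigma)\to0$ in probability, then $\langle m_2\rangle-\sigma\to0$.
Theorem \ref{T1} gives $\kappa\to0$, and hence $\EE\to0$.

Conversely, let $\EE\to0$. Passing to a subsequence, we may assume that $\sigma$
converges. If the limit is zero, Theorem \ref{T1} gives $\langle m_2\rangle\to0$, and both
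$\nu$ and $\nu_\sigma$ tend to the point mass at zero. Otherwise $\alpha\to0$ by
(\ref{bias}). Put $Q=P-\sigma$. We claim that
\begin{equation}\label{free}
\tau(R)\to0\;,\qquad\tau((QR)^n)\to0\quad(n\ge1)
\end{equation}
in probability. For complex objects, the traces with an odd number of factors $R$ vanish
because the operator is antilinear. For real objects they tend to zero by Lemma
\ref{L1}. For even $n$, $\tau((QR)^n)$ is the real part of $Z$ with all
$\psi_i=1_S-\sigma$, and $\max_q|\hat\psi_i(q)|=\alpha$. By Lemmas \ref{L1} and \ref{L2}
it suffices to find, in each admissible graph, one cycle edge that lies in no two-edge
cut.

The cycle crosses every cut at least twice. A two-edge cut therefore consists of two cycle
edges, and its sides are arcs that no chord leaves. If there is no such cut, any cycle edge
will do. Otherwise let $A$ be a shortest arc that no chord leaves. By (G2) it has at least
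two vertices; let $e$ be a cycle edge inside it. Suppose $e$ belongs to a two-edge cut. The
two sides of that cut divide $A$ into two nonempty sets, and no chord leaves either set.
Removing the two cut edges breaks $A$ into at most three pieces, so one of the two sets is
an arc. It is shorter than $A$, a contradiction. This proves (\ref{free}).

The relations $R^2=1$ and $Q^2=(1-2\sigma)Q+\sigma(1-\sigma)$, together with cyclicity of
the trace, reduce $\tau((PR)^n)$ to a linear combination of $1$, $\tau(Q)=0$, $\tau(R)$
and the $\tau((QR)^j)$. The coefficients are polynomials in $\sigma$. The limits
(\ref{free}) also hold for a uniformly random relative orientation, where they express
asymptotic freeness \cite{nica}. Each moment of $\nu$ therefore has the same limit as the
corresponding moment of $\nu_\sigma$. On $[-1,1]$ this implies $W(\nu,\nu_\sigma)\to0$.

(b) The odd moments tend to zero. For even moments apply Lemma \ref{L1} with all
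$\psi_i=1_S$. Since $\sigma-\sigma'\to0$, it suffices to prove
$T_\Gamma(S)-T_\Gamma(S')\to0$ for each admissible $\Gamma$. If $\{e,e'\}$ is a cut, its
edges cross in opposite directions, so $x_e=x_{e'}$ for every flow. Because $1_S^2=1_S$,
we may contract $e'$ and drop its factor. Contraction is a bijection on flows and preserves
(G1). Repeat until there are no two-edge cuts; by (G1) there are no one-edge cuts either.
Now replace $1_S$ by $1_{S'}$ on one edge at a time. By Lemma \ref{L2}, each replacement
changes the average by at most $\max_q|\hat1_S(q)-\hat1_{S'}(q)|$.
\proofend

\subsection{Two examples}
The matrix $H$ always has the singular value $1$, since $H\bar\rho=\rho$. Let $h_2$ be its
second largest singular value.

{\em The criterion does not control the extreme angles.} For each
$\sigma_0\in(0,\frac12)$ there are supports with $\sigma\to\sigma_0$ and $\EE\to0$ for
which $h_2\to1$ in probability in the Gaussian ensemble.

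To construct them, fix a large integer $\ell$. Let $N\to\infty$ through multiples of
$\ell$, and let $\Lambda$ be the subgroup of index $\ell$ in $\mathbb{Z}_N$. Take
$S=\Lambda\cup S_0$, where $S_0$ has limiting density $\sigma_0$ and $\alpha(S_0)\to0$; a
typical random set qualifies. Then $\alpha(S)\le1/\ell+o(1)$. By (\ref{K}), the singular
values of the $\Lambda\times\Lambda$ block of $H$ are
\begin{equation}\label{block}
\Bigl|\,\ell^{-1}\sum_{k\in\Lambda^\perp}\rme^{2\rmi\phi_{q+k}}\Bigr|\;,
\end{equation}
one for each class of $q$ modulo the annihilator $\Lambda^\perp$. The $\ell$ Gaussians
$z_{q+k}$ in a class have a covariance matrix with eigenvalues
$\ell\,|S\cap(\Lambda+j)|/M$. These are bounded away from zero, because $S_0$ is
asymptotically equidistributed among the cosets. So (\ref{block}) exceeds $1-1/\ell$ with
a probability bounded below independently of $N$.

By (\ref{parseval}), for each $\delta>0$ a given class has covariances larger than $\delta$
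with only boundedly many others. Chebyshev's inequality then shows that, with probability
tending to one, at least two classes have (\ref{block}) above $1-1/\ell$. The singular
values of a block are lower bounds for those of $H$. Letting $\ell\to\infty$ sufficiently
slowly completes the construction.

{\em The zero mean cannot be dropped.} Let $N\equiv3\pmod4$ be prime, and let $S$ be the
set of nonzero squares in $\mathbb{Z}_N$. For $q\ne0$, Gauss sums give
$M\mu_q=(-1\pm\rmi\sqrt N)/2$, so $\EE\to0$ and $\sigma\to\frac12$. Centered values on $S$
therefore produce the arcsine law $\nu_{1/2}$.

Equal values behave quite differently. For $\rho=1_S$ we have
$\rme^{2\rmi\phi_q}=-1+\Or(N^{-1/2})$ at every $q\ne0$. Thus $K(x,y)$ equals
$-\delta_{x+y,0}$, plus a matrix of rank one, plus a matrix of norm $\Or(N^{-1/2})$. Since
$S$ and $-S$ are disjoint, $h_2=\Or(N^{-1/2})$. For this object $m_2\to0$, the smallest
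conceivable value, although the random matrix model predicts $m_2\to\frac12$.

\section{Optimal parameter values}
The quantity minimized in \cite{elser2} is
\begin{eqnarray}\label{Phi}
\fl\Phi=t_{\rm S}+t_{\rm F}
+2\beta\left[\gamma_{\rm S}t_{\rm F}-\gamma_{\rm F}t_{\rm S}
+(\gamma_{\rm F}-\gamma_{\rm S})t_{\rm SF}\right]
+\beta^2\left[\gamma_{\rm S}^2t_{\rm F}+\gamma_{\rm F}^2t_{\rm S}\right]\nonumber\\
\fl\qquad+\beta^2\left[\left(2+2(\gamma_{\rm S}+\gamma_{\rm F})
-(\gamma_{\rm S}-\gamma_{\rm F})^2\right)t_{\rm SF}
-2(1+\gamma_{\rm S})(1+\gamma_{\rm F})t_{\rm SFSF}\right]\;.
\end{eqnarray}
When the tangent spaces meet only at the origin, this is the squared Frobenius norm of the
linearized map transverse to its fixed points. We retain it as the figure of merit for all
supports. Set
\[
a=-\beta\gamma_{\rm S}\;,\qquad g=\beta\gamma_{\rm F}\;,\qquad
v=\frac{1-\sigma-\kappa(S)}2\in[0,{\textstyle\frac12}]\;.
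\]
Substituting Theorem \ref{T1} in (\ref{Phi}) gives
\begin{equation}\label{Phi2}
\langle\Phi\rangle=\sigma+\frac{1-\sigma}2(a-1)^2+\frac\sigma2(g-1)^2
-\sigma v(a-\beta)(g+\beta)\;.
\end{equation}
This is exact in the Gaussian ensemble. In any centered ensemble it holds with error
$o(\sigma)$ for bounded parameters.

\begin{theorem}\label{T3}
For fixed $\beta\ne0$, the right side of (\ref{Phi2}) has its unique minimum
$\Phi_{\min}(\sigma,\kappa)$ at
\begin{equation}\label{opt}
a=1+\frac{\sigma v\,[1+\beta+v(1-\beta)]}{1-\sigma-\sigma v^2}\;,\qquad
g=1+v(a-\beta)\;,
\end{equation}
and
\begin{equation}\label{lower}
\Phi_{\min}(\sigma,\kappa)\ge\Phi_{\min}(\sigma,0)+\frac\sigma2(1-\beta^2)\,\kappa\;.
\end{equation}
For $|\beta|\le1$, the random matrix optimum $\Phi_{\min}(\sigma,0)$ is therefore a lower
bound for all supports and all $\gamma$ parameters. For $|\beta|<1$, it is attained to
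within $o(\sigma)$ if and only if $\EE(S)\to0$.
\end{theorem}

\proofstart
The quadratic part of (\ref{Phi2}) is positive definite because $\sigma v^2<1-\sigma$.
Setting its gradient to zero gives (\ref{opt}). Write $F(v)$ for the minimum. It is concave,
being a minimum of affine functions of $v$, and $F(0)=\sigma$. The trial values $a=g=1$ give
$F(v)\le\sigma-\sigma(1-\beta^2)v$. By concavity, every secant of $F$ on $[0,\frac12]$ has
slope at most $-\sigma(1-\beta^2)$. The secant from $v$ to $(1-\sigma)/2$ gives
(\ref{lower}). The minimizers (\ref{opt}) are bounded, so also
$\Phi_{\min}(\sigma,\kappa)-\Phi_{\min}(\sigma,0)=\Or(\sigma\kappa)$. The last assertion
follows from $\EE/2\le\kappa\le\EE$.
\proofend

At $\kappa=0$, (\ref{opt}) reproduces the parameters of \cite{elser2}. For $\sigma\to0$ at
fixed $\kappa$ it gives
\begin{equation}\label{small}
\gamma_{\rm S}^{\rm opt}\to-\frac1\beta\;,\qquad
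\gamma_{\rm F}^{\rm opt}\to\frac{3-\kappa-(1-\kappa)\beta}{2\beta}\;,
\end{equation}
and
\begin{equation}\label{smallnorm}
\frac{\Phi_{\min}}\sigma\to1-\frac{(1-\kappa)(1-\beta^2)}2
-\frac{(1-\kappa)^2(1-\beta)^2}8\;.
\end{equation}
Thus $\gamma_{\rm F}^{\rm opt}$ interpolates between the random matrix value
$(3-\beta)/2\beta$ at $\kappa=0$ and the value $1/\beta$ of \cite{elser1} at $\kappa=1$. For
a small box one should use $\kappa=\kappa_d$ from (\ref{kappad}). For $\beta>1$ the limit
(\ref{smallnorm}) decreases with $\kappa$, so a restriction on $\beta$ in Theorem \ref{T3} is
necessary.

The Frobenius norm describes one step, but Theorem \ref{T1} also limits the asymptotic
convergence factor. Consider complex objects, and let $r$ be the spectral radius of the
linearized map on the sum of the two tangent spaces, modulo the global phase direction. For
{\em all} values of $\beta$, $\gamma_{\rm S}$ and $\gamma_{\rm F}$,
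\begin{equation}\label{rate}
r\ge h_2\;,\qquad\langle r^2\rangle\ge\sigma+\kappa(S)-o(1)\;.
\end{equation}
Indeed, on the plane belonging to a principal angle with squared cosine $c\in(0,1)$, the
linearized map is
\[
\left(\begin{array}{cc}
1-g(1-c)&(\beta+g-a)\sqrt{c(1-c)}\\
-\beta\sqrt{c(1-c)}&1-a(1-c)
\end{array}\right)\;.
\]
If $h_2<1$, both values $1-c=(1\pm h_2)/2$ occur. The corresponding traces $t_\pm$ satisfy
$(1+h_2)t_--(1-h_2)t_+=4h_2$. One of them has modulus at least $2h_2$, so $r\ge h_2$. If
$h_2=1$, the tangent spaces share a second direction, which the map fixes, so $r\ge1$.
Finally, $h_2^2\ge m_2-1/M$, and Theorem \ref{T1} gives the second bound in (\ref{rate}).

When $\EE\to0$, Theorem \ref{T2} improves this to $r\ge2\sqrt{\sigma(1-\sigma)}-o(1)$ in
probability. We have not proved that this stronger bound holds for every support of a given
density. We also note that the ensemble of randomly placed equal atoms is not centered, and is
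not covered by our theorems.

\appendix
\section*{Appendix}
\setcounter{section}{1}
We prove Lemma \ref{L1} by replacing the phase factor with a polynomial and counting solutions
of linear equations. Implied constants may depend on $n$, the polynomial, $d$, the law of the
values and the lower bound on $\sigma$.

{\em Polynomial approximation.} Polynomials in $z,\bar z$ are dense in $L^n$ of the standard
complex Gaussian measure. Choose $p$ within $\epsilon$ of $z/\bar z$ in this norm. Replacing $p$
by the average of $\rme^{-2\rmi\theta}p(\rme^{\rmi\theta}z)$ over $\theta$ does not increase the
error, and leaves only monomials $z^{j+2}\bar z^j$. Define $K_p$ by (\ref{K}) with $p(z_q)$ in
place of $\rme^{2\rmi\phi_q}$, and define $Z_p$ by (\ref{Z}) with $K_p$ in place of $K$.

The singular values of $K-K_p$ are $|\rme^{2\rmi\phi_q}-p(z_q)|$. The $z_q$ have uniformly
bounded moments. As in the proof of Theorem \ref{T1}, all but $o(N)$ of them are asymptotically
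standard complex Gaussians. Hence the average $n$th power of the normalized Schatten $n$-norm of
$K-K_p$ is at most $\epsilon^n+o(1)$. Replacing the factors one at a time, and applying
H\"older's inequality to the trace and to the ensemble average, we get
\[
\limsup\,\langle|Z-Z_p|\rangle\le n\epsilon(1+\epsilon)^{n-1}\;.
\]
It suffices, then, to treat a term of $Z_p$ in which the $i$th factor comes from one monomial
$z^{j_i+2}\bar z^{j_i}$. Call this term $Y$, and put $w=\sum_i(j_i+1)$.

{\em Expansion.} The matrix belonging to $z^{j+2}\bar z^j$ has entries
\[
M^{-(j+1)}\sum\rho_{a_1}\cdots\rho_{a_{j+2}}\,\bar\rho_{b_1}\cdots\bar\rho_{b_j}\;,
\]
summed over sites in $S$ with $\sum a-\sum b=x+y$. So $Y$ is $N^{-1}M^{-w}$ times a sum of
$\prod_i\psi_i(x_i)$ times $2w$ object values. The sum runs over $x_1,\ldots,x_n\in G$ and the
$2w$ sites, subject to
\begin{equation}\label{vertex}
\fl\sum_{{\rm factor}\ i}(\mbox{sites of }\rho)-\sum_{{\rm factor}\ i}(\mbox{sites of }\bar\rho)
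=(-1)^{i-1}(x_i+x_{i+1})\;,\qquad i=1,\ldots,n\;,
\end{equation}
with $x_{n+1}=x_1$. For real objects, $\rho$ and $\bar\rho$ are kept as formal labels.

By the moment--cumulant formula, the average of the object values is a sum over partitions of the
$2w$ factors, with one common site for each block. The mean is zero, so every block has at least
two elements. Once the sites and $x_1$ are chosen, (\ref{vertex}) determines the other $x_i$. A
partition with fewer than $w$ blocks thus has at most $N^w$ terms, and contributes $\Or(1/N)$.
Only pairings remain.

If $n$ is odd, the sites determine $2x_1$. This leaves at most $2^dN^w$ terms, so
$\langle Y\rangle=\Or(1/N)$.

Let $n$ be even. Pairs $\rho\rho$ and $\bar\rho\bar\rho$ have zero average for complex objects.
For real objects, add the equations (\ref{vertex}). The $x_i$ and the pairs $\rho\bar\rho$ cancel,
and we are left with $2\sum\pm s=0$, summed over the sites of the remaining pairs. If there is such
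a pair, there are at most $2^dN^w$ terms, and the contribution is again $\Or(1/N)$.

A pairing of each $\rho$ with a $\bar\rho$ has weight one and defines a graph $\Gamma$. Its
vertices are the $n$ factors. The cycle edge $x_{i+1}$ joins $i$ and $i+1$, and is directed from
the odd vertex to the even one. Each pair is a chord, directed from its $\bar\rho$ to its $\rho$.
The equations (\ref{vertex}) say precisely that the variables form a flow. Vertex $i$ has in-degree
and out-degree $j_i+2$, which is (G1). It has unequal numbers of factors $\rho$ and $\bar\rho$, so
its chords cannot all be loops, which is (G2). A connected graph with $n$ vertices and $n+w$ edges
has $N^{w+1}$ flows. The pairing therefore contributes
\[
N^{-1}M^{-w}N^{w+1}\,T_\Gamma=\sigma^{-w}T_\Gamma\;.
\]
The graphs and their coefficients depend only on $n$ and $p$, as required.

{\em Concentration.} Expand $\langle|Y|^2\rangle-|\langle Y\rangle|^2$ in the same way. The
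prefactor is $N^{-2}M^{-2w}$, and only partitions with a block meeting both traces survive. If $n$
is odd, each has at most $4^dN^{2w}$ terms. If $n$ is even and the partition is not a pairing, it
has at most $2w-1$ blocks and two further free variables, hence at most $N^{2w+1}$ terms. If it is a
pairing, add the equations (\ref{vertex}) for the first trace. In the resulting relation, the site of
a pair joining the two traces has coefficient $\pm1$, so again there are at most $N^{2w+1}$ terms.
The variance of $Y$ is thus $\Or(1/N)$. Letting $\epsilon\to0$ proves the remaining assertions of
Lemma \ref{L1}.
\proofend

\end{document}
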